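\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{setspace}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eqdist}{\overset{d}{=}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{Kotlarski's lemma for nonadditive dyadic models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
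\onehalfspacing

\begin{abstract}
We study when a bipartite network of fixed size separates signal from noise in the model $y_{i,\ell}=f(\alpha_i,\eta_\ell)+\varepsilon_{i,\ell}$, where the function $f$, the dimension of the types, and all the latent distributions are unknown.
If the signal has lighter than Gaussian tails, one cycle identifies the joint distribution of the signals and the distribution of every error, for every measurable $f$ and arbitrary error distributions. A network without cycles does not.
If the level sets of $f$ have bounded Vapnik--Chervonenkis dimension, a complete network of explicit size suffices without any moment conditions, provided the error characteristic functions vanish on no interval.
Both results allow for sorting on the types.
With neither restriction on $f$, any two error distributions with nonvanishing characteristic functions can generate exactly the same data on any given finite network. Identification fails even for normally distributed signals, so the tail condition is sharp.
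\end{abstract}

\section{Introduction}

An outcome in matched data, such as a wage, reflects the latent types of two agents and noise.
\citet{franguridi2025} show that the lemma of \citet{kotlarski1967} recovers the distributions of these components from a very small network when the types enter additively.
Additivity is what makes the lemma applicable, because it turns two outcomes of one agent into two measurements of one variable.
It also excludes complementarities, which are a leading reason to care about who is matched with whom \citep{eeckhout2011}.

This paper asks what remains true in the model
\begin{align}
y_{i,\ell}=f(\alpha_i,\eta_\ell)+\varepsilon_{i,\ell} \label{eq:model}
\end{align}
with unknown $f$.
No signal $f(\alpha_i,\eta_\ell)$ is now measured twice, and the nonadditive part of the signal is uncorrelated across pairs, just like the error.
We prove three results.

First, if the signal has lighter than Gaussian tails, a single cycle, such as two workers observed at the same two firms, identifies the joint distribution of the signals and the distribution of each error up to location (Theorem \ref{th:light}).
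No smoothness, monotonicity, rank, or completeness condition is imposed. The types may be infinite-dimensional, links may depend on the types in an unknown way, and the error distributions are arbitrary.
A fixed network identifies the model if and only if it contains a cycle.

Second, the tail condition can be replaced by a weak shape restriction, which holds if $f$ is monotone in one type or is an unknown monotone transformation of a factor model or a polynomial.
A complete network of explicit size then gives identification with no moments at all, as long as the characteristic functions (CFs) of the errors vanish on no interval (Theorem \ref{th:shape}).

Third, we characterize the pairs of error distributions that can generate the same data when $f$ is unrestricted (Theorem \ref{th:negative}).
The answer is the same for every finite network with a cycle, and it includes any two distributions with nonvanishing CFs.
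For example, on a complete network of any given size, there is a distribution of outcomes that is exactly consistent both with no noise and with normal noise accounting for 99\% of the variance.

Earlier work on nonadditive models needs large degrees, finitely many types, or more structure.
\citet{shah2018}, \citet{zeleneev2026}, and \citet{freeman2026} allow for unknown $f$ when the number of observations per node grows.
\citet{allman2011} and \citet{jochmans2024} identify models with finitely many types from networks of fixed size, and \citet{bonhomme2019} work with finitely many firm classes.
\citet{crippa2026} uses four-cycles to identify a one-parameter interaction.
Arguments for continuous types in the style of \citet{hu2008} require completeness.
Several of these papers let the error distribution depend on the types, which we do not.
The closest result in method is the deconvolution theorem of \citet{gassiat2022}, described next.
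To our knowledge, identification in \eqref{eq:model} with unrestricted $f$ from a network of fixed size has not been established before, nor has its failure at Gaussian tails.

\section{Deconvolution with unknown errors}\label{sec:classical}

Let $Y_1=X_1+U_1$ and $Y_2=X_2+U_2$, where $X=(X_1,X_2)$, $U_1$, and $U_2$ are independent.
Kotlarski's lemma concerns the case $X_1=X_2$. It identifies the three distributions up to location when their CFs have no real zeros, and \citet{evdokimov2012} allow for certain zeros.

\citet[Theorem 1]{gassiat2022} allow $X_1$ and $X_2$ to be different vectors.
They obtain identification up to location among the signals that satisfy two conditions.
The first is that $\E\exp(\lambda'X)\le A\exp(B\|\lambda\|^\rho)$ for some $\rho<2$.
The second is that the CF of $X$ does not vanish identically when either block of its arguments is fixed at any complex value.
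The second condition has to be verified model by model.
Our starting point is that on a cycle it holds for every dyadic model.
Given this fact, the proof of Theorem \ref{th:light} follows their comparison of complex zeros, carried up to the Gaussian boundary.
Theorems \ref{th:shape} and \ref{th:negative} need different arguments.

We write $\hat v(t)=\int \ee^{\ii tx}v(x)\,dx$.
A function on $\R$ is a \emph{local Fourier transform} if on every bounded interval it coincides with $\hat v$ for some integrable $v$.
We use Wiener's lemma in the following form: if the Fourier transform of a finite complex measure has no zeros on a compact interval, then its reciprocal coincides on that interval with $\hat v$ for some integrable $v$ \citep[see][Chapter VIII]{katznelson2004}.

\section{Application to nonadditive dyadic models}

\subsection{Setup and the role of cycles}

We maintain the following assumption on model \eqref{eq:model}.

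\begin{assumption}\label{as:model}
\begin{enumerate}[label=(\roman*)]
\item The types $\alpha_i$ are i.i.d., the types $\eta_\ell$ are i.i.d., and the two families are independent. They take values in standard Borel spaces, and $f$ is real and measurable.
\item Given the types, the pairs $(i,\ell)$ are linked independently with probabilities $p(\alpha_i,\eta_\ell)$, where $\E p(\alpha_i,\eta_\ell)>0$.
\item The errors are mutually independent and independent of the types and links.
\end{enumerate}
\end{assumption}

The errors need not be identically distributed.
The function $p$ describes sorting and is unknown.

Let $G$ be a finite bipartite graph with a nonempty set of edges $\Ed$.
For $e=(i,\ell)\in\Ed$, call $x_e=f(\alpha_i,\eta_\ell)$ the \emph{signal}.
We observe the distribution $P_G$ of $(y_e)_{e\in\Ed}$ conditional on all the pairs in $\Ed$ being linked.
The distribution of the signals always refers to the same conditioning.
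The case $p\equiv1$ is that of a fixed network $G$, as in \citet{franguridi2025}.

Let $\Phi$ be the joint CF of the signals and $\phi_e$ the CF of $\varepsilon_e$.
A tilde marks the objects of a second specification of the model, which may have different type spaces.
The two specifications generate the same $P_G$ if and only if
\begin{align}
\Phi(\mathbf t)\prod_{e\in\Ed}\phi_e(t_e)=\tilde\Phi(\mathbf t)\prod_{e\in\Ed}\tilde\phi_e(t_e),\qquad \mathbf t\in\R^{\Ed}. \label{eq:equiv}
\end{align}
We say that $G$ \emph{identifies the latent distributions} under given assumptions if, for any two specifications satisfying them, \eqref{eq:equiv} implies that for some $c\in\R$
\begin{align*}
(\tilde x_e)_{e\in\Ed}\eqdist(x_e+c)_{e\in\Ed},\qquad \tilde\varepsilon_e\eqdist\varepsilon_e-c\quad\text{for all } e\in\Ed.
\end{align*}

The idea behind our results is as follows.
A zero of $\phi_e$ makes the CF of the outcomes vanish whatever the other arguments are.
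On a cycle, the signal can never have this effect, because the other arguments can be chosen to turn $\Phi$ into the trace of a nonzero positive operator.

To make this precise, let $G$ be a cycle or the complete bipartite graph $K_{2d,2d}$.
Give the edges signs $s_e=\pm1$, alternating along the cycle in the first case and equal to $(-1)^{i+\ell}$ in the second.
In both cases, the automorphisms of $G$ that preserve its two sides act transitively on $\Ed$ and leave $\Phi$ invariant.
In particular, all the signals have the same CF, denoted by $\phi_x$.

For $z\in\CC$, let $z^s$ be the vector with entries $z$ where $s_e=1$ and $-\bar z$ where $s_e=-1$. For real $t$, it equals $ts$.
Define the kernel
\begin{align*}
A_z(\alpha,\eta)=p(\alpha,\eta)\,\ee^{\ii zf(\alpha,\eta)}.
\end{align*}
We denote by $\|\cdot\|_2$ the $L^2$ norm of a kernel under the product of the type distributions, and by $\|\cdot\|$ the norm of the associated integral operator.

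\begin{lem}\label{lem:cycle}
Let $G$ be a cycle or $K_{2d,2d}$. Then
\begin{align*}
\Phi(z^s)\ge\|A_z\|^{|\Ed|}>0
\end{align*}
for all real $z$. If $f(\alpha,\eta)$ has all exponential moments, the same holds for all complex $z$.
\end{lem}

\begin{proof}
The kernel $A=A_z$ has finite moments of all orders, which justifies the uses of Fubini's theorem below. It is nonzero wherever $p>0$, so $\|A\|>0$.
Let $I(z)$ be the unconditional expectation of the product over $\Ed$ with factor $A(\alpha_i,\eta_\ell)$ on positive edges and $\overline{A(\alpha_i,\eta_\ell)}$ on negative edges.
Since $\overline{A_z}=A_{-\bar z}$, we have $\Phi(z^s)=I(z)/I(0)$, where $I(0)\le1$ is the probability of the conditioning event.
It suffices to show $I(z)\ge\|A\|^{|\Ed|}$, which also gives $I(0)>0$.

For a cycle of length $2k$, $I(z)=\operatorname{tr}(AA^*)^k\ge\|A\|^{2k}$.

For $K_{2d,2d}$, call the nodes $i$ rows and the nodes $\ell$ columns.
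Given the row types, the columns are independent. Half of them contribute a factor $h=h(\alpha_1,\dots,\alpha_{2d})$ and half contribute $\bar h$.
Hence $I(z)=\E|h|^{2d}\ge(\E|h|^2)^d$.
Integrating over the rows first gives $\E|h|^2=\E|b(\eta,\eta')|^{2d}$, where $b$ is the kernel of $A^*A$ and $\eta,\eta'$ are independent.
This is at least $\|A^*A\|_2^{2d}\ge\|A\|^{4d}$, so $I(z)\ge\|A\|^{4d^2}$.
\end{proof}

Positivity of cycle densities is a standard tool in the theory of graph limits \citep{lovasz2012}.
What matters here is that it applies to $p\,\ee^{\ii zf}$ at every frequency $z$.

\subsection{Case of light-tailed signal}

In this subsection, the only restriction on $f$ is the following. It holds for every bounded $f$.

\begin{assumption}\label{as:tails}
$\E\exp\{cf(\alpha,\eta)^2\}<\infty$ for every $c>0$.
\end{assumption}

\begin{theorem}\label{th:light}
Under Assumptions \ref{as:model} and \ref{as:tails}:
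\begin{enumerate}[label=(\alph*)]
\item every cycle identifies the latent distributions;
\item in the model with $p\equiv1$, a finite bipartite graph identifies the latent distributions if and only if it contains a cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The conditioning event has positive probability, so $\E\exp(cx_e^2)<\infty$ for all $c$.
Thus $\Phi$ is entire, and $|\phi_x(z)|\le\exp\{|z|^2/(4c)\}\E\exp(cx_e^2)$ for all $c>0$. Therefore
\begin{align}
\log\max_{|z|=R}|\phi_x(z)|=o(R^2). \label{eq:growth}
\end{align}
The same holds for the second specification.

Setting all but one argument in \eqref{eq:equiv} to zero gives $\phi_x\phi_e=\tilde\phi_x\tilde\phi_e$.
Near the origin no CF vanishes, so we may eliminate the errors from \eqref{eq:equiv}:
\begin{align}
\tilde\Phi(\mathbf t)\prod_e\phi_x(t_e)=\Phi(\mathbf t)\prod_e\tilde\phi_x(t_e). \label{eq:eliminate}
\end{align}
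Both sides are entire, so this holds on $\CC^{\Ed}$. At $\mathbf t=z^s$ it reads
\begin{align}
\tilde\Phi(z^s)\,|\phi_x(z)|^{|\Ed|}=\Phi(z^s)\,|\tilde\phi_x(z)|^{|\Ed|}. \label{eq:zeros}
\end{align}
By Lemma \ref{lem:cycle}, the continuous functions $\Phi(z^s)$ and $\tilde\Phi(z^s)$ are positive.
Hence the meromorphic function $r=\tilde\phi_x/\phi_x$ has neither poles nor zeros, and $r=\exp g$ for an entire function $g(z)=\sum_{j\ge1}g_jz^j$.

By Jensen's formula, the mean of $\log|\phi_x|$ over the circle $|z|=R$ is nonnegative.
By \eqref{eq:growth}, the mean of its absolute value is then $o(R^2)$.
The same is true for $\tilde\phi_x$, and hence for $\operatorname{Re}g=\log|\tilde\phi_x|-\log|\phi_x|$.
Since
\begin{align*}
g_jR^j=\frac1\pi\int_0^{2\pi}\operatorname{Re}g(R\ee^{\ii\theta})\,\ee^{-\ii j\theta}\,d\theta,
\end{align*}
we get $g_j=0$ for $j\ge2$.
As $r(-t)=\overline{r(t)}$ on $\R$, it follows that $r(z)=\ee^{\ii cz}$ with real $c$.

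Now \eqref{eq:eliminate} gives $\tilde\Phi(\mathbf t)=\Phi(\mathbf t)\exp(\ii c\sum_et_e)$.
The zeros of $\phi_x$ are isolated, so $\phi_x\phi_e=\tilde\phi_x\tilde\phi_e$ and continuity give $\tilde\phi_e(t)=\ee^{-\ii ct}\phi_e(t)$ on $\R$.

(b) When $p\equiv1$, all the signals on $G$ have the same CF, so \eqref{eq:eliminate} holds for $G$.
If $G$ contains a cycle, part (a) gives $\tilde\phi_x(z)=\ee^{\ii cz}\phi_x(z)$, and the last paragraph applies to $G$.

If $G$ is a forest, take types uniform on $[0,1]$ and let $f(\alpha,\eta)$ be the fractional part of $\alpha+\eta$.
Reveal the types in each tree from a root outwards.
Each new signal is uniform given all the types revealed before, so the signals are i.i.d.\ uniform.
This $f$ with zero errors generates the same $P_G$ as $\tilde f=0$ with uniform errors.
\end{proof}

In particular, the three links that suffice in the additive model of \citet{franguridi2025} do not suffice here, while adding the fourth link restores identification.

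To see what is gained, let $p\equiv1$ and write $f=\E f+a(\alpha)+b(\eta)+\gamma(\alpha,\eta)$, where $a$ and $b$ are the centered conditional means.
With square integrable errors, the covariances of the outcomes reveal only $\Var a$, $\Var b$, and the sums $\Var\gamma+\Var\varepsilon_e$.
Theorem \ref{th:light} separates the complementarities $\gamma$ from the noise.
On the four-cycle $K_{2,2}$, it also identifies the distribution of the gain from exchanging partners, $x_{1,1}+x_{2,2}-x_{1,2}-x_{2,1}$.
With scalar types and monotonicity, it identifies $f$ itself.

\begin{corollary}\label{cor:f}
Let Assumption \ref{as:model} hold with $p\equiv1$ and types uniform on $[0,1]$. Among continuous functions on $[0,1]^2$ that are strictly increasing in each argument, $K_{2,2}$ identifies $f$ up to an additive constant.
\end{corollary}

\begin{proof}
Theorem \ref{th:light} gives the distribution of the signals up to location.
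The event that $x_{2,2}$ is within $\delta$ of the bottom of its support is independent of $(\alpha_1,\eta_1)$ and forces $(\alpha_2,\eta_2)\to(0,0)$ as $\delta\to0$.
Conditional on this event, $(x_{1,2},x_{2,1},x_{1,1})$ thus converges in distribution to $(f(\alpha,0),f(0,\eta),f(\alpha,\eta))$.
Transforming the first two coordinates by their distribution functions yields the distribution of $(\alpha,\eta,f(\alpha,\eta))$.
\end{proof}

The proof of Theorem \ref{th:light} also leads to an estimator that involves neither $f$ nor $p$: among the decompositions that fit the data, choose the one whose signal CF has the fewest complex zeros.
Let $G$ be a cycle, normalize $\E x_e=0$, and suppose that $|x_e|\le M$ for a known $M$.
Let $\mathcal M$ be the set of all distributions $\mu$ on $[-M,M]^{\Ed}$ whose marginals are equal and have mean zero. Write $\phi_\mu$ for the marginal CF and put
\begin{align*}
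J(\mu)=\int_{\CC}\log|\phi_\mu(z)|\,\ee^{-|z|^2}\,dz,
\end{align*}
where $dz$ is area measure.
Given $n$ independent draws from $P_G$, consider the candidates $(\mu,(Q_e))$, with $\mu\in\mathcal M$ and arbitrary error distributions $Q_e$, whose implied outcome CF is within $n^{-1/4}$ of the empirical CF in $L^2$ of the standard normal measure.
Choose any candidate for which $J(\mu)$ is within $1/n$ of its infimum.

\begin{corollary}\label{cor:est}
Under Assumption \ref{as:model} and for bounded $f$, the chosen distributions almost surely converge weakly to those of the signals and the errors.
\end{corollary}

\begin{proof}
By Jensen's formula, the mean of $\log|\phi_\mu|$ over $|z|=R$ equals $\sum_j\log^+(R/|z_j|)$, where the $z_j$ are the zeros of $\phi_\mu$, and it lies in $[0,MR]$.
Thus $J$ is a sum of strictly positive weights over the zeros.
By Hurwitz's theorem and dominated convergence, $J$ is weakly continuous on the compact set $\mathcal M$.

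The distance between the empirical and true CFs has mean at most $n^{-1/2}$.
By the bounded differences inequality and the Borel--Cantelli lemma, the truth is almost surely a candidate for all large $n$.
On this event, the fitted outcome CFs converge in $L^2$, so the fitted outcome distributions converge weakly to $P_G$. The fitted error distributions are then tight.
Any limit point satisfies \eqref{eq:equiv}, and hence \eqref{eq:zeros}, and its value of $J$ is at most the true one.
Lemma \ref{lem:cycle} for the true model shows that $r=\tilde\phi_x/\phi_x$ has no poles, and the inequality for $J$ shows that it has no zeros.
The rest of the proof of Theorem \ref{th:light}(a) applies, with $c=0$ by the normalization.
\end{proof}

\subsection{Case of shape-restricted signal}

Kotlarski's lemma needs no tail conditions, and Assumption \ref{as:tails} excludes such simple signals as a product of normal types.
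We now remove it, at the price of the following two assumptions.

\begin{assumption}\label{as:zeros}
No error CF $\phi_e$ vanishes on a nonempty open interval.
\end{assumption}

\begin{assumption}\label{as:shape}
For a known integer $d$ and every $c\in\R$, there is a matrix $B\in\{0,1\}^{d\times d}$ such that
\begin{align*}
\Prob\big(\one\{f(\alpha_i,\eta_\ell)>c\}=B_{i,\ell}\ \text{ for all } i,\ell\le d\big)=0.
\end{align*}
\end{assumption}

The missing pattern $B$ is unknown and may depend on $c$.
Assumption \ref{as:shape} holds with $d=2^V$ if, for each $c$, the sets $\{\eta:f(\alpha,\eta)>c\}$ form a class of Vapnik--Chervonenkis dimension less than $V$.
Smaller values of $d$ are available in leading cases.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is nondecreasing in a scalar $\alpha$, with $\eta$ arbitrary, the $2\times2$ identity matrix is missing, so $d=2$. This includes the additive model.
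\item Let $f$ be a monotone function of a polynomial of degree at most $D$ in types of dimension at most $k$. By \citet{warren1968}, $d^2$ such polynomials in $2dk\le d^2$ variables have at most $(2\ee Dd/k)^{2dk}$ strict sign patterns, and ties can be removed by perturbing the threshold. This number is below $2^{d^2}$ for some $d=O(k\log 2D)$. This includes factor models with $k$ factors.
\end{enumerate}
Assumption \ref{as:zeros} cannot simply be dropped. If $f(\alpha,\eta)=\alpha$ and the error CFs vanish outside $[-1,1]$, the outcomes on $K_{2d,2d}$ depend on the CF of $\alpha$ only through its values on $[-2d,2d]$.

The argument has three steps.
Two equivalent specifications differ by a Fourier multiplier $r$ applied to every edge.
This multiplier grows at most polynomially, so it acts as convolution with a generalized function.
If the support of that generalized function had two points, rows with nearly the same type could produce every pattern of high and low signals, contradicting Assumption \ref{as:shape}.

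\begin{lem}\label{lem:ratio}
Let $G$ be a cycle or $K_{2d,2d}$. Suppose that two specifications satisfy Assumption \ref{as:model} and \eqref{eq:equiv}, and that the first satisfies Assumption \ref{as:zeros}.
Then there is a nowhere vanishing local Fourier transform $r$, with $r(0)=1$ and $r(-t)=\overline{r(t)}$, such that
\begin{align}
\phi_e=r\tilde\phi_e\ \text{ for all } e,\qquad \tilde\Phi(\mathbf t)=\Phi(\mathbf t)\prod_er(t_e),\qquad \|\tilde A_t\|\le|r(t)|\le\|A_t\|^{-1}. \label{eq:ratio}
\end{align}
\end{lem}

\begin{proof}
The set $O$ on which no $\phi_e$ vanishes is open, dense, and symmetric.
Evaluating \eqref{eq:equiv} at $ts$ and using Lemma \ref{lem:cycle} shows that no $\tilde\phi_e$ vanishes on $O$.
Put $r_e=\phi_e/\tilde\phi_e$ on $O$, so that $\tilde\Phi(\mathbf t)=\Phi(\mathbf t)\prod_er_e(t_e)$ on $O^{\Ed}$.

Fix $e$ and $t_0\in\R$.
By Lemma \ref{lem:cycle}, neither $\Phi$ nor $\tilde\Phi$ vanishes on some open box around the point $t_0s_es$, whose $e$-th coordinate is $t_0$.
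Fix the other coordinates at a point $\mathbf u$ of this box with entries in $O$.
For $t\in O$ near $t_0$,
\begin{align*}
r_e(t)=C\,\tilde\Phi(t,\mathbf u)/\Phi(t,\mathbf u),\qquad C\neq0.
\end{align*}
Hence $r_e$ extends to a continuous function on $\R$ without zeros.
The numerator and denominator are Fourier transforms of finite complex measures in $t$. By Wiener's lemma and a smooth partition of unity, $r_e$ is a local Fourier transform.
The identities $\phi_e=r_e\tilde\phi_e$, $r_e(-t)=\overline{r_e(t)}$, and $\tilde\Phi(\mathbf t)=\Phi(\mathbf t)\prod_er_e(t_e)$ extend by continuity.

Let $\sigma$ be an automorphism of $G$ preserving its sides.
Invariance of $\Phi$ and $\tilde\Phi$ gives $\prod_e(r_e/r_{\sigma e})(t_e)=1$ wherever $\Phi\ne0$, and in particular on the boxes above.
Varying one coordinate shows that $r_e/r_{\sigma e}$ is locally constant. It equals one at the origin, so $r_e=r_{\sigma e}$.
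By transitivity, all the $r_e$ equal one function $r$.
Finally, $|r(t)|^{|\Ed|}=\tilde\Phi(ts)/\Phi(ts)$, and the bounds follow from Lemma \ref{lem:cycle} because CFs are bounded by one.
\end{proof}

We twice use the following \emph{support argument}.
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable metric space, with support $\mathcal S$.
If $F\ge0$ is continuous and $\E F(\xi_1,\dots,\xi_m)=0$, then $F$ vanishes on all of $\mathcal S^m$, including the points with repeated coordinates.
Its application to missing patterns follows \citet{lovasz2010}, and the packing bound in the next proof is the argument of \citet{dudley1978}.

\begin{lem}\label{lem:poly}
Under Assumptions \ref{as:model} and \ref{as:shape}, there is a constant $C$ such that $\|A_t\|^{-2}\le C(1+|t|)^{4d+1}$ for all $t\in\R$.
\end{lem}

\begin{proof}
We first show that, for all $c\in\R$ and $\delta\in(0,1)$, the kernel $\one\{f>c\}$ is within $L^2$ distance $\sqrt\delta$ of a kernel of rank at most $C_d\delta^{-2d}$.
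Regard $S_\alpha=\{\eta:f(\alpha,\eta)>c\}$ as a random element of the separable space of measurable sets with distance $\Prob(\eta\in S\triangle S')$, and let $\mathcal S$ be its support.
The probability that $\one\{\eta_\ell\in S_i\}=B_{i,\ell}$ for all $i,\ell\le d$ is continuous in $(S_1,\dots,S_d)$.
By the support argument, it vanishes on $\mathcal S^d$.

Let $S_1,\dots,S_N\in\mathcal S$, $N\ge2$, have pairwise distances at least $\delta$, and draw $m=\lceil2\delta^{-1}\log N\rceil$ independent copies of $\eta$.
Since $\binom N2\ee^{-\delta m}<1$, with positive probability the $N$ sets pick out $N$ different subsets of the draws.
Almost surely they shatter no $d$ of the draws, as otherwise $B$ would appear.
Sauer's lemma \citep{sauer1972} gives
\begin{align*}
N\le\sum_{j<d}\binom mj\le(m+1)^d\le(5\delta^{-1}\log N)^d.
\end{align*}
As $(\log N)^d=O(\sqrt N)$, we get $N\le C_d\delta^{-2d}$.
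Replacing each $S_\alpha$ by the nearest member of a maximal such family proves the claim.

Let $\theta=\|p\|_2=\|A_t\|_2$.
Choose a kernel $p_0$ of finite rank with $0\le p_0\le1$ and $\|p-p_0\|_2\le\theta/8$, and choose $M\ge1$ with $2\Prob(|f|>M)^{1/2}\le\theta/8$.
Put $n=\lceil16M(1+|t|)/\theta\rceil$, $c_j=-M+2Mj/n$, and
\begin{align*}
g=\ee^{\ii tc_0}+\sum_{j=1}^n\big(\ee^{\ii tc_j}-\ee^{\ii tc_{j-1}}\big)\one\{f>c_j\}.
\end{align*}
Then $|g|=1$, and $|g-\ee^{\ii tf}|\le\theta/8$ where $|f|\le M$. Hence $\|g-\ee^{\ii tf}\|_2\le\theta/4$.
Approximating each indicator to within $\theta/(16n)$ gives a kernel $g_0$ of rank $O(n^{4d+1})$ with $\|g-g_0\|_2\le\theta/8$.
The pointwise product $p_0g_0$ has rank $k=O(n^{4d+1})$ and satisfies $\|A_t-p_0g_0\|_2\le\theta/2$.
By the Eckart--Young theorem, the squares of the $k$ largest singular values of $A_t$ sum to at least $3\theta^2/4$. Therefore $\|A_t\|^2\ge3\theta^2/(4k)$.
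\end{proof}

\begin{theorem}\label{th:shape}
Under Assumptions \ref{as:model}, \ref{as:zeros}, and \ref{as:shape}, the graph $K_{2d,2d}$ identifies the latent distributions.
\end{theorem}

\begin{proof}
Let $r$ be as in Lemma \ref{lem:ratio}. By Lemma \ref{lem:poly}, both $r$ and $1/r$ grow at most polynomially.
Write a real test function $\psi\in C_c^\infty(\R)$ as $\psi(x)=\int\check\psi(t)\ee^{\ii tx}\,dt$ and define
\begin{align*}
\psi^r(x)=\int\check\psi(t)\,r(t)\,\ee^{\ii tx}\,dt.
\end{align*}
This function is real, bounded, and continuous. By \eqref{eq:ratio} and Fubini's theorem, for any test functions $\psi_e$,
\begin{align}
\E\prod_e\psi_e(\tilde x_e)=\E\prod_e\psi_e^r(x_e), \label{eq:transfer}
\end{align}
where both expectations are conditional on the links.
The map $\Lambda(\psi)=\psi^r(0)$ is a nonzero tempered distribution, and $\psi^r(x)=\Lambda(\psi(x+\cdot))$.
We claim that its support is a single point.

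Suppose that the support contains points $a_0<a_1$.
Take $x_0$ in the support of the measure $S\mapsto\E[p\,\one\{f\in S\}]$ and put $c=x_0+(a_0+a_1)/2$.
There are real test functions $\psi_0$ supported in $(-\infty,c)$ and $\psi_1$ supported in $(c,\infty)$ such that $\psi_0^r(x_0)\psi_1^r(x_0)\neq0$.
By continuity, the bounded real kernels $U_b=p\cdot\psi_b^r(f)$, $b=0,1$, satisfy
\begin{align}
\Prob\big(U_0(\alpha,\eta)\,U_1(\alpha,\eta)\ne0\big)>0. \label{eq:overlap}
\end{align}

Let $B$ be the pattern missing for $\tilde f$ at level $c$.
Duplicate each of its rows and columns to get a $2d\times2d$ matrix $B^*$, and use the test function $\psi_{B^*_e}$ on edge $e$ in \eqref{eq:transfer}.
The left-hand side is zero, since the product vanishes unless $B$ appears.
On the right-hand side, denote the row types by $\alpha_i,\alpha_i'$, $i\le d$, and integrate over the column types first.
The duplicated columns produce squares, and we obtain the unconditional identity
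\begin{align*}
\E\prod_{\ell=1}^d\Big(\E_\eta\prod_{i=1}^dU_{B_{i,\ell}}(\alpha_i,\eta)\,U_{B_{i,\ell}}(\alpha_i',\eta)\Big)^2=0,
\end{align*}
where $\E_\eta$ integrates over $\eta$ only.
Associate with each row the uniformly bounded pair $(U_0(\alpha,\cdot),U_1(\alpha,\cdot))\in L^1\times L^1$.
The integrand is a nonnegative continuous function of these $2d$ i.i.d.\ pairs.
By the support argument, we may set them all equal. Thus, for almost every $\alpha$,
\begin{align*}
\prod_{\ell=1}^d\E_\eta\prod_{i=1}^dU_{B_{i,\ell}}(\alpha,\eta)^2=0.
\end{align*}
By \eqref{eq:overlap}, all the factors are positive for a set of $\alpha$ of positive probability. This contradiction proves the claim.

A distribution supported at one point is a finite combination of derivatives of the point mass.
Hence $r(t)=\ee^{\ii at}q(t)$ for some real $a$ and polynomial $q$.
Exchanging the two specifications gives $1/r(t)=\ee^{\ii\tilde at}\tilde q(t)$.
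Then $|q\tilde q|=1$ on $\R$, so $q$ is constant, and $q=1$ because $r(0)=1$.
The result follows from \eqref{eq:ratio}.
\end{proof}

For example, four workers at four firms suffice when $f$ is nondecreasing in a scalar worker type, whatever the firm types, the sorting, and the tails.

\subsection{Case of unrestricted signal}

We now show that Assumptions \ref{as:tails} and \ref{as:shape} cannot both be dropped, however large the network.
Let $p\equiv1$.
Call two distributions $Q$ and $\tilde Q$ \emph{confounded on $G$} if there are $f$ and $\tilde f$ such that $f$ with i.i.d.\ errors from $Q$ and $\tilde f$ with i.i.d.\ errors from $\tilde Q$ generate the same $P_G$.

\begin{theorem}\label{th:negative}
Let $G$ be any finite bipartite graph containing a cycle.
\begin{enumerate}[label=(\alph*)]
\item Suppose that the CF $\phi_Q$ vanishes on no nonempty open interval. Then $Q$ and $\tilde Q$ are confounded on $G$ if and only if $\phi_Q=r\phi_{\tilde Q}$ for a nowhere vanishing local Fourier transform $r$. In particular, any two distributions with nonvanishing CFs are confounded on $G$.
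\item For every $\sigma\in(0,1)$, there are $f$ and $\tilde f$ with $f(\alpha,\eta)\sim N(0,1-\sigma^2)$ and $\tilde f(\alpha,\eta)\sim N(0,1)$ such that $f$ with i.i.d.\ $N(0,\sigma^2)$ errors and $\tilde f$ with zero errors generate the same $P_G$.
\end{enumerate}
\end{theorem}

After rescaling, both signals in (b) satisfy the moment bound in Assumption \ref{as:tails} for any single prescribed value of $c$. Thus the assumption is sharp.

It is easy to imitate noise approximately with a rapidly oscillating $f$. The difficulty is to do so exactly, which by Theorem \ref{th:light} is impossible with bounded signals.
We start from two equivalent models in which the signals are still random given the types, and we move this randomness into the types in stages.
Each stage disturbs only finitely many equations, and we restore them exactly using a small group of new nodes.

The restoring step uses a colored bipartite version of a theorem of \citet{erdos1979}. We include its proof, which follows theirs.
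Fix $n$ and $m$.
Let $\HH$ be the finite set of connected subgraphs of $K_{n,n}$ that have at least one edge and have edges colored by $1,\dots,m$, up to isomorphisms preserving sides and colors.
Write $|H|$ for the number of nodes of $H$ and $c(i,\ell)$ for the color of an edge.
For a bounded kernel $w=(w_1,\dots,w_m)$, define
\begin{align*}
\tau_H(w)=\E\prod_{(i,\ell)\in H}w_{c(i,\ell)}(\alpha_i,\eta_\ell),\qquad \tau(w)=(\tau_H(w))_{H\in\HH}.
\end{align*}

\begin{lem}\label{lem:open}
Let the types be uniform on $[0,1]$ and let $b>0$.
The set of vectors $\tau(\zeta)$, over step functions $\zeta:[0,1]^2\to[-b,b]^m$, contains a neighborhood of a point $\tau^0\in\R^{\HH}$ such that $\tau_H^0=0$ whenever $H$ is a single edge.
\end{lem}

\begin{proof}
The functions $\tau_H$ are linearly independent.
To see this, let $\zeta$ be constant on the cells of the uniform $n\times n$ grid.
Then $n^{|H|}\tau_H(\zeta)$ is a polynomial in the $mn^2$ values of $\zeta$, with one monomial for each side-preserving map from the nodes of $H$ to those of $K_{n,n}$.
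In a nontrivial linear relation, take a graph $H$ with the most nodes, and consider the monomial of an injective map.
If this monomial also arises from a graph $H'$ in the relation, then $H'$ maps onto $H$, bijectively on edges and preserving colors.
Since $|H'|\le|H|$, the two graphs are isomorphic. So the monomial cannot cancel.

With $h=|\HH|$, we can therefore find step functions $\zeta^1,\dots,\zeta^h$ for which the matrix $(\tau_H(\zeta^j))$ is nonsingular.
Multiplying them by a common positive constant only rescales the rows, so we may take them bounded by $b$.
Let $\lambda_*=1/(3h)$.
Place rescaled copies of $\zeta^1,\dots,\zeta^h$ on diagonal squares with sides $\lambda_1,\dots,\lambda_h$ close to $\lambda_*$, and copies of $-\zeta^1,\dots,-\zeta^h$ on diagonal squares with side $\lambda_*$, all disjoint.
Set $\zeta=0$ elsewhere. Since $H$ is connected,
\begin{align*}
\tau_H(\zeta)=\sum_j\lambda_j^{|H|}\tau_H(\zeta^j)+\lambda_*^{|H|}\sum_j\tau_H(-\zeta^j).
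\end{align*}
At $\lambda_1=\dots=\lambda_h=\lambda_*$, the single-edge coordinates vanish and the Jacobian $(|H|\lambda_*^{|H|-1}\tau_H(\zeta^j))$ is nonsingular.
The inverse function theorem completes the proof.
\end{proof}

Call $(\V,\pi)$ \emph{admissible} if $\V$ is a vector space of real integrable functions on $\R$ that is closed under multiplication by real trigonometric polynomials with arbitrary frequencies, $\pi\in\V$ is a probability density, and every $v\in\V$ satisfies $|v|\le C_v\pi$ for some constant $C_v$.

\begin{lem}\label{lem:construct}
Let $(\V,\pi)$ and $(\tilde\V,\tilde\pi)$ be admissible.
Let $T:\V\to\tilde\V$ be a linear bijection with $T\pi=\tilde\pi$ and $v*Q=(Tv)*\tilde Q$ for all $v\in\V$.
Then, for every $n$, $Q$ and $\tilde Q$ are confounded on $K_{n,n}$ by signals with marginal densities $\pi$ and $\tilde\pi$.
\end{lem}

\begin{proof}
Let each type be a sequence of independent coordinates, uniform on $[0,1]$.
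A \emph{randomized signal} is a measurable function $W(\alpha,\eta)$ that depends on finitely many coordinates and takes finitely many values, each a probability density in $\V$.
If the signals are drawn independently from $W(\alpha_i,\eta_\ell)$ given the types, their joint density is
\begin{align*}
L(W)=\E\bigotimes_{i,\ell\le n}W(\alpha_i,\eta_\ell).
\end{align*}
Define $\tilde W$ in the same way with values in $\tilde\V$.
Call $(W,\tilde W)$ \emph{matched} if $T^{\otimes n^2}L(W)=L(\tilde W)$, $\E W=\pi$, and $\E\tilde W=\tilde\pi$.
The constant pair $(\pi,\tilde\pi)$ is matched, and every matched pair satisfies
\begin{align}
L(W)*Q^{\otimes n^2}=L(\tilde W)*\tilde Q^{\otimes n^2}. \label{eq:matched}
\end{align}
To measure the remaining randomness, put $\varrho(x,x')=\min\{1,|x-x'|\}$ and
\begin{align*}
\Delta(\mu,\nu)=\iint\varrho(x,x')\mu(x)\nu(x')\,dx\,dx',\qquad D(W,W')=\E\Delta\big(W(\alpha,\eta),W'(\alpha,\eta)\big).
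\end{align*}

\emph{Step 1: splitting a density.}
We show that, for any $\delta>0$, any probability density $\mu\in\V$ is a finite mixture $\sum_jq_j\mu_j$ of probability densities in $\V$ with $\sum_jq_j\Delta(\mu_j,\mu_j)\le\delta$.
Choose $M$ so that $\mu$ has mass less than $\delta/4$ outside $[-M,M]$.
With $\vartheta(x)=(1+\sin(x/M))/2$, put
\begin{align*}
h_j(x)=\binom kj\vartheta(x)^j(1-\vartheta(x))^{k-j},\qquad x_j=M\arcsin(2j/k-1),\qquad j=0,\dots,k.
\end{align*}
The $h_j$ are nonnegative trigonometric polynomials summing to one.
By the law of large numbers, $\sum_j\varrho(x,x_j)h_j(x)\to0$ as $k\to\infty$ for each $|x|\le M$.
Hence $\sum_j\int\varrho(x,x_j)h_j(x)\mu(x)\,dx\le\delta/2$ for large $k$.
Take $q_j\mu_j=h_j\mu$ and use the triangle inequality.

We record this mixture as a step function $\Gamma(\mu,\xi)$ of $\xi\in[0,1)$ that equals $\mu_j$ on an interval of length $q_j$.
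The same construction applies in $\tilde\V$.

\emph{Step 2: moving the randomness into the types.}
Let $(W,\tilde W)$ be matched and $\delta\in(0,1)$.
Let $a$ and $a'$ be coordinates of $\alpha$ and $\eta$ used by neither $W$ nor $\tilde W$. With braces denoting the fractional part, set
\begin{align*}
W^N=\Gamma(W,\{Naa'\}),\qquad \tilde W^N=\Gamma(\tilde W,\{Naa'\}).
\end{align*}
As $N\to\infty$, the array $(\{Na_ia'_\ell\})_{i,\ell\le n}$ converges in distribution to an i.i.d.\ uniform array.
Indeed, for a nonzero integer matrix $(k_{i,\ell})$, some sum $\sum_\ell k_{i,\ell}a'_\ell$ is almost surely nonzero. Integrating over the corresponding $a_i$ shows that the Fourier coefficient of the array at $(k_{i,\ell})$ tends to zero.
The array is independent of the coordinates used so far.
Consequently, for large $N$,
\begin{align}
D(W^N,W^N)\le2\delta,\qquad D(W,W^N)\le D(W,W)+\delta, \label{eq:small}
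\end{align}
and likewise for $\tilde W$.

Choose a finite-dimensional subspace of $\V$, of dimension at least two, that contains $\pi$, all the values of $\Gamma(W,\cdot)$, and all the values of $T^{-1}\Gamma(\tilde W,\cdot)$.
It does not depend on $N$.
Take a basis $\pi,v_1,\dots,v_m$ with $\int v_j=0$.
Since $T$ preserves integrals, we can write
\begin{align}
W=\pi+\sum_jw_jv_j,\qquad \tilde W=\tilde\pi+\sum_j\tilde w_jTv_j, \label{eq:coords}
\end{align}
and define $w^N$ and $\tilde w^N$ in the same way.
The convergence above and $\int_0^1\Gamma(\mu,\xi)\,d\xi=\mu$ give $\tau(w^N)\to\tau(w)$ and $\tau(\tilde w^N)\to\tau(\tilde w)$.

Expand $L(W)$ in tensor products of the basis.
Each coefficient corresponds to a colored subgraph of $K_{n,n}$, formed by the edges that carry some $v_j$, and equals the product of $\tau_H(w)$ over its connected components.
Thus a pair of the form \eqref{eq:coords} is matched if and only if $\tau(w)=\tau(\tilde w)$ and the single-edge coordinates of this vector vanish.

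\emph{Step 3: restoring exact equality.}
By admissibility, there is $b>0$ such that $\pi+\sum_j\zeta_jv_j$ and $\tilde\pi+\sum_j\zeta_jTv_j$ are probability densities for all $\zeta\in[-b,b]^m$.
Using two more unused coordinates, declare each node \emph{new} with probability $\lambda=\delta/2$ and give it an independent uniform label.
For a step function $\zeta$ as in Lemma \ref{lem:open}, let $w^+$ equal $w^N$ if neither node is new, $\zeta$ evaluated at the labels if both are new, and zero otherwise.
For $H\in\HH$, connectedness gives
\begin{align*}
\tau_H(w^+)=(1-\lambda)^{|H|}\tau_H(w^N)+\lambda^{|H|}\tau_H(\zeta).
\end{align*}
Since $\tau(w^N)\to\tau(w)$, for large $N$ Lemma \ref{lem:open} provides $\zeta$ such that
\begin{align*}
\tau_H(w^+)=(1-\lambda)^{|H|}\tau_H(w)+\lambda^{|H|}\tau_H^0\qquad\text{for all } H\in\HH.
\end{align*}
Construct $\tilde w^+$ from $\tilde w^N$ in the same way.
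The two targets coincide and vanish on single edges.
Hence the pair $(W^+,\tilde W^+)$ defined through \eqref{eq:coords} is matched.
Also, $W^+=W^N$ with probability at least $1-\delta$, so \eqref{eq:small} yields
\begin{align}
D(W^+,W^+)\le3\delta,\qquad D(W,W^+)\le D(W,W)+2\delta, \label{eq:step}
\end{align}
and likewise for $\tilde W^+$.

\emph{Step 4: passing to the limit.}
Start from $(\pi,\tilde\pi)$ and iterate with $\delta=2^{-k}$ to obtain matched pairs $(W_k,\tilde W_k)$.
For each value $\mu$ of $W_k$, choose a point $x(\mu)$ with $\int\varrho(x(\mu),x)\mu(x)\,dx\le\Delta(\mu,\mu)$, and put $f_k=x(W_k)$.
By the triangle inequality and \eqref{eq:step},
\begin{align*}
\E\varrho(f_k,f_{k+1})\le D(W_k,W_k)+D(W_k,W_{k+1})+D(W_{k+1},W_{k+1})=O(2^{-k}).
\end{align*}
Hence $f_k$ converges almost surely to a real measurable function $f$.
A draw from $W_k(\alpha,\eta)$ is at expected $\varrho$-distance at most $D(W_k,W_k)\to0$ from $f_k(\alpha,\eta)$.
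So $L(W_k)$ converges weakly to the distribution of $(f(\alpha_i,\eta_\ell))_{i,\ell\le n}$, and $f(\alpha,\eta)$ has density $\pi$.
Define $\tilde f$ in the same way and pass to the limit in \eqref{eq:matched}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:negative}]
Since $G$ is a subgraph of some $K_{n,n}$, the existence claims follow once we verify the conditions of Lemma \ref{lem:construct}.

(a) Necessity is Lemma \ref{lem:ratio} applied to a cycle in $G$.
For sufficiency, note that $r(-t)=\overline{r(t)}$ on a dense set, and hence everywhere.
Choose $a>0$ such that $\phi_Q$ and $\phi_{\tilde Q}$ have no zeros in $[-a,a]$.
By Wiener's lemma, there are integrable functions $k_j,\tilde k_j$, $j\ge1$, with Fourier transforms $r$ and $1/r$ on $[-j,j]$, and integrable functions $g,\tilde g$ with Fourier transforms $1/\phi_Q$ and $1/\phi_{\tilde Q}$ on $[-a,a]$.
Passing to real parts preserves these properties.

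Let $\omega$ be a combination, with strictly positive weights and total mass $1/2$, of the countably many measures $Q,\tilde Q,|g|,|\tilde g|,|k_j|,|\tilde k_j|$.
Let $\kappa$ be a probability density whose Fourier transform vanishes outside $[-a,a]$, such as a Fej\'er kernel. Then
\begin{align*}
\pi_0=\frac12\,\kappa*\sum_{j\ge0}\omega^{*j}
\end{align*}
is a probability density with $\pi_0*\omega\le\pi_0$.
Let $\V=\tilde\V$ consist of the real functions $v$ such that $|v|\le C_v\pi_0$ and $\hat v$ has compact support.
This space contains $\pi_0$. It is closed under multiplication by real trigonometric polynomials and under convolution with $Q,\tilde Q,k_j,\tilde k_j$.

Define $T$ by $\widehat{Tv}=r\hat v$.
For each $v$ and all large $j$, $Tv=v*k_j$ and $T^{-1}v=v*\tilde k_j$.
Thus $T$ is a bijection of $\V$, and $v*Q=(Tv)*\tilde Q$.
Put $\pi=\pi_0*\tilde Q$ and $\tilde\pi=\pi_0*Q=T\pi$. We have
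\begin{align*}
\pi_0=\pi*\tilde g\le\pi_0*|\tilde g|*\tilde Q\le C\pi,
\end{align*}
and similarly $\pi_0\le C\tilde\pi$. So both pairs are admissible.
If neither CF vanishes, $r=\phi_Q/\phi_{\tilde Q}$ is a local Fourier transform by Wiener's lemma.

(b) Let $\pi$ and $\tilde\pi$ be the $N(0,1-\sigma^2)$ and $N(0,1)$ densities, and let $\V$ and $\tilde\V$ consist of their products with real trigonometric polynomials.
Both pairs are admissible.
Let $Q=N(0,\sigma^2)$, let $\tilde Q$ be the point mass at zero, and let $Tv=v*Q$.
Comparing Fourier transforms shows that, for $u\in\R$, convolution with $Q$ maps $\ee^{\ii ux}\pi(x)$ to
\begin{align*}
\ee^{-\sigma^2(1-\sigma^2)u^2/2}\,\ee^{\ii(1-\sigma^2)ux}\,\tilde\pi(x).
\end{align*}
Hence $T$ is a bijection from $\V$ to $\tilde\V$ with $T\pi=\tilde\pi$.
\end{proof}

\begin{corollary}\label{cor:zeros}
On any finite bipartite graph containing a cycle, an error distribution is confounded with the absence of errors if and only if its CF has no real zeros.
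\end{corollary}

\begin{proof}
Apply Theorem \ref{th:negative}(a) with $Q$ equal to the point mass at zero.
\end{proof}

Zeros of the error CF thus play opposite roles in the two models.
In the additive model they are the obstacle to Kotlarski's argument.
In the unrestricted model they are the only thing that guarantees that noise can be detected at all.

\section{Conclusion}

Separating signal from noise in a small bipartite network does not require additivity in the types.
One cycle suffices for any interaction function with lighter than Gaussian tails, and a complete network of fixed size suffices for arbitrary tails under a weak shape restriction.
Both results hold under unknown sorting.
Without either restriction no finite network suffices, and the failure begins exactly at Gaussian tails.

Our positive results use the independence of the errors from the types and the identical distribution of the types on each side.
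They identify the distribution of the signals on the observed network, and we recover $f$ itself only in the setting of Corollary \ref{cor:f}.
We do not know whether the network in Theorem \ref{th:shape} is the smallest possible, and we leave rates of convergence for the estimator in Corollary \ref{cor:est} open.

\end{document}
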